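# A short proof that stationary interfaces solve the one dimensional Stefan problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lujano and Tausch showed that, for a positive heat flux, the least squares shape functional of the one dimensional Stefan problem is stationary only at the solution. We give a shorter proof. The antiderivative of the shape derivative satisfies a linear Robin problem, and solving this problem produces a direction in which the derivative of the functional is a weighted integral of the squared residual. The argument needs no adjoint equation, Hopf lemma or strong maximum principle. It applies to bounded fluxes of arbitrary sign and to $C^1$ interfaces that are positive for $t>0$.

*Keywords:* Stefan problem, Shape optimization, Stationary point, Robin condition, Heat equation

## 1. Introduction

A solid that is heated at one end melts behind a moving front. In the Stefan model the temperature of the melt solves the heat equation, and two conditions hold at the front: the temperature equals the melting temperature, and the heat flux equals the front velocity. We refer to [1,2] for the classical theory.

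One way to compute the front is to impose the first condition on a trial curve and to minimize the squared residual of the second. This functional goes back to Ohezin [3], and Lujano and Tausch [4] developed a gradient method for it. Such a method could stop at any stationary point, and well-posedness of a differential equation does not by itself exclude stationary points with nonzero residual [5]. The main theorem of [4], Theorem 3.1 there, excludes them when the applied flux is positive.

The proof in [4], which is the only one we know, expresses the shape gradient through a backward adjoint equation by means of Green's identity. It then derives boundary conditions for the adjoint state from stationarity and rules out the possible extrema of that state one at a time. This uses the Hopf lemma, the strict sign of the flux at the front, and the strong maximum principle for a further auxiliary function.

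This paper instead constructs a direction of descent. Conservation of heat shows that the variation of the residual depends only on the displacement of the front and on the antiderivative of the shape derivative. We prescribe this variation and solve for the antiderivative. The theorem then follows by substitution, and the sign of the flux plays no role.

The devices involved are classical. Eliminating the displacement from two linearized boundary conditions to obtain a Robin condition underlies the trial and shape-Newton methods for elliptic free boundary problems [6–8]. Passing between a Stefan problem and a problem for a spatial antiderivative goes back at least to Schatz [9], and the heat balance is a standard tool [1,2]. Our contribution is to combine them into a proof of the theorem.

We first derive the variation of the functional and then prove the theorem. Afterwards we verify that the linear problems have sufficiently regular solutions when the interface is only $C^1$. The corresponding properties of the shape derivative and the adjoint state are taken for granted in [4].

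## 2. Mathematical formulation

Let $f$ be a bounded function on $(0,T)$. An *interface* is a function $r\in C^1[0,T]$ with $r(0)=0$ and $r(t)>0$ for $t>0$. It defines the domain
$$\Omega=\{(x,t):\ 0<x<r(t),\ 0<t<T\}$$
and the state equation
$$
\begin{aligned}
\partial_t u-\partial_x^2u&=0 &&\text{in }\Omega,\\
\partial_xu(0,t)&=-f(t), && t\in(0,T),\\
u(r(t),t)&=0, && t\in(0,T).
\end{aligned}\tag{2.1}
$$
The state $u$ is the solution that is continuous on $\overline\Omega$. If $f$ is discontinuous, the Neumann condition is understood weakly.

Continuous solutions of such problems are unique. Indeed, the even reflection of the difference of two solutions solves the heat equation in $|x|<r(t)$ with zero boundary values, so it vanishes by the weak maximum principle.

The residual of the Stefan condition and the shape functional are
$$
m(t)=r'(t)+\partial_xu(r(t),t),\qquad J(r)=\frac12\int_0^T m^2\,dt. \tag{2.2}
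$$
The residual is continuous on $(0,T]$, see Section 4. As in [4], speaking of stationarity at $r$ presupposes that the state exists and that $J(r)$ is finite. The Stefan problem is the equation $m=0$. In the setting $f>0$ of [4] it has a unique solution [2], which is denoted by $R$.

Integrating the heat equation over $0<x<r(t)$ gives the heat balance
$$
m(t)=\frac{d}{dt}\Big(r(t)+\int_0^{r(t)}u(x,t)\,dx\Big)-f(t). \tag{2.3}
$$

Now replace $r$ by $r+\epsilon\widehat r$, where $\widehat r\in C^1[0,T]$ vanishes near $t=0$. Let $u(x,t,\epsilon)$ be the corresponding state, and let $\delta u$ and $\delta J[\widehat r](r)$ be the derivatives of the state and the functional at $\epsilon=0$. Differentiating (2.1) gives
$$
\begin{aligned}
\partial_t\delta u-\partial_x^2\delta u&=0 &&\text{in }\Omega,\\
\partial_x\delta u&=0 &&\text{on }x=0,\\
\delta u&=-\widehat r\,\partial_xu &&\text{on }x=r(t).
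\end{aligned}\tag{2.4}
$$
When (2.3) is differentiated, the moving limit of the integral contributes nothing, because $u$ vanishes there. Hence
$$
\delta J[\widehat r](r)=\int_0^T m(t)\,\frac{d}{dt}\Big(\widehat r(t)+\int_0^{r(t)}\delta u(x,t)\,dx\Big)\,dt. \tag{2.5}
$$
These differentiations are justified in Lemma 4.1.

## 3. Robin formulation

We would like the expression in parentheses in (2.5) to equal a prescribed function $\phi$. If $w$ is the antiderivative of $\delta u$ that vanishes at $x=0$, this means $\widehat r=\phi-w$ on the interface. Inserting this into (2.4) suggests the problem
$$
\begin{aligned}
\partial_tw-\partial_x^2w&=0 &&\text{in }\Omega,\\
w&=0 &&\text{on }x=0,\\
\partial_xw&=(w-\phi)\,\partial_xu &&\text{on }x=r(t).
\end{aligned}\tag{3.1}
$$
The direction $\widehat r$ no longer appears. Since $r$ and $u$ are given, (3.1) is a linear heat equation with a Robin condition, and it is solvable whatever the sign of the coefficient $\partial_xu$. If $\phi\in C^1[0,T]$ vanishes for $t\le a$, where $a>0$, then so does $w$, and $w(r(t),t)$ is a $C^1$ function of $t$ (Lemma 4.2).

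**Theorem 3.1.** *Let $f$ be bounded and let $r$ be an interface. If $\delta J[\widehat r](r)=0$ for all $C^1$-functions $\widehat r$ that vanish near $t=0$, then $r$ solves the Stefan problem. In particular, if $f>0$ then $r=R$.*

**Proof.** Fix $a\in(0,T)$. Let $w$ solve (3.1) with $\phi(t)=\int_0^t(\tau-a)_+\,m(\tau)\,d\tau$, and set
$$\widehat r(t)=\phi(t)-w(r(t),t).$$
This is a $C^1$-function that vanishes on $[0,a]$.

The function $\partial_xw$ solves the heat equation. On $x=0$ it satisfies $\partial_x(\partial_xw)=\partial_tw=0$, and on the interface it equals $-\widehat r\,\partial_xu$. Thus it solves (2.4), and $\delta u=\partial_xw$ by uniqueness. It follows that
$$\widehat r(t)+\int_0^{r(t)}\delta u\,dx=\widehat r(t)+w(r(t),t)=\phi(t),$$
and (2.5) becomes
$$0=\delta J[\widehat r](r)=\int_0^T m\,\phi'\,dt=\int_a^T(t-a)\,m(t)^2\,dt.$$
Since $a$ was arbitrary, $m=0$ on $(0,T]$. ∎

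This contains Theorem 3.1 of [4], which assumes $f>0$ and stationarity for all $C^1$-functions with $\widehat r(0)=0$. It also covers the vanishing and sign-changing fluxes in the numerical examples of that paper.

## 4. Regularity of the linear problems

It remains to justify the differentiations in Section 2 and the solvability of (3.1). Stationarity is not used in this section. We fix $a\in(0,T)$ and write
$$H=\partial_t-\partial_x^2,\qquad \Omega_a=\Omega\cap\{t>a\}.$$
Besides the interior smoothness of solutions of the heat equation, we need two textbook results.

**(A)** Let $X$ be the space of functions $z$ with $z,\partial_xz,\partial_x^2z,\partial_tz\in L^4(\Omega_a)$ that vanish at $t=a$ and satisfy $z=0$ on one specified lateral side and $\partial_xz=0$ on the other. If $b_2$ is continuous and positive on $\overline{\Omega_a}$ and $b_1,b_0$ are bounded, then
$$\partial_t-b_2\partial_x^2-b_1\partial_x-b_0:\ X\to L^4(\Omega_a)$$
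is an isomorphism. The norm of $X$ bounds a Hölder norm of $z$ and of $\partial_xz$ on $\overline{\Omega_a}$.

This is [10, Theorem IV.9.1 and Lemma II.3.3]. The substitution $y=x/r(t)$ and an even reflection at the Neumann side reduce it to the Dirichlet problem on a rectangle treated there. We extend elements of $X$ by zero to $t\le a$.

**(B)** Let $G$ be continuous on $[-b,b]\times[t_0,T]$ and Hölder continuous in the space variable, uniformly in $t$. If $Z$ is continuous and $HZ=G$ in the sense of distributions, then $\partial_tZ$ is continuous on $(-b,b)\times(t_0,T]$.

This is the differentiability of volume potentials [11, Chapter 1, §3], since $Z$ differs from the potential of $G$ by a solution of the heat equation.

Choose a smooth function $\chi(x)$ that vanishes near $x=0$ and equals one for $x\ge\frac12\min_{[a/2,T]}r$, and set $\sigma=\chi u$. Then $H\sigma=-2\chi'\partial_xu-\chi''u$ is smooth on $\overline{\Omega_{a/2}}$, because it is supported away from the lateral sides. Let $\theta(t)$ be smooth, zero for $t\le a/2$ and one for $t\ge a$. The function $\theta\sigma$ has zero boundary data and $H(\theta\sigma)$ is bounded. By uniqueness it coincides with the solution that (A) provides on $\Omega_{a/2}$. Hence $\sigma$ and $\partial_x\sigma$ are Hölder continuous on $\overline{\Omega_a}$. In particular, $m$ is continuous on $(0,T]$.

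**Lemma 4.1.** *If $\widehat r\in C^1[0,T]$ vanishes on $[0,a]$, then $\delta u$ exists, is continuous on $\overline\Omega$ and solves (2.4), and formula (2.5) holds.*

**Proof.** For small $|\epsilon|$ the map $x\mapsto x+\epsilon\widehat r(t)\chi(x)$ takes $\Omega$ onto the perturbed domain. With $j=1+\epsilon\widehat r\chi'$, it pulls the heat operator back to
$$L_\epsilon=\partial_t-(j^{-1}\partial_x)^2-\epsilon\widehat r\,'\chi\,j^{-1}\partial_x,$$
and it preserves the boundary conditions. The expression $(H-L_\epsilon)u$ contains $\partial_x^2u$ only where $\chi'\ne0$, and it vanishes near $x=0$. It is therefore bounded, and uniformly on $\Omega_a$,
$$\epsilon^{-1}(H-L_\epsilon)u\ \to\ \widehat r\,'\chi\,\partial_xu-\widehat r\,(2\chi'\partial_x^2u+\chi''\partial_xu)=H(\widehat r\chi\,\partial_xu).$$

Use (A), with the Neumann condition at $x=0$, to solve $L_\epsilon z_\epsilon=(H-L_\epsilon)u$. Then $L_\epsilon(u+z_\epsilon)=0$, so $u+z_\epsilon$ is the pullback of the perturbed state. Since $L_\epsilon\to H$ in operator norm, $z_\epsilon/\epsilon$ converges in $X$ to a function $z$ with $Hz=H(\widehat r\chi\,\partial_xu)$. The chain rule gives $\delta u=z-\widehat r\chi\,\partial_xu$, which is continuous and solves (2.4).

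The perturbed residual is $m+\epsilon\widehat r\,'+\partial_xz_\epsilon(r(t),t)$. It is differentiable at $\epsilon=0$, uniformly in $t$. If $\delta m$ is its derivative, then $\delta J[\widehat r](r)=\int_0^Tm\,\delta m\,dt$. The integral of the perturbed temperature is $\int_0^{r(t)}(u+z_\epsilon)j\,dx$, and its derivative at $\epsilon=0$ is
$$\int_0^{r(t)}(z+\widehat r\chi'u)\,dx=\int_0^{r(t)}\delta u\,dx,$$
by an integration by parts. Integrating (2.3) from $a$ to $t$ and differentiating in $\epsilon$ now gives
$$\int_a^t\delta m\,d\tau=\widehat r(t)+\int_0^{r(t)}\delta u\,dx,$$
which proves (2.5). ∎

**Lemma 4.2.** *If $\phi\in C^1[0,T]$ vanishes on $[0,a]$, then (3.1) has a solution $w$ that vanishes for $t\le a$. The functions $w$ and $\partial_xw$ are continuous on $\overline\Omega$, $w$ is smooth up to the side $x=0$, and $t\mapsto w(r(t),t)$ belongs to $C^1[0,T]$.*

**Proof.** Substitute $w=\chi\phi-e^{\sigma}Y$. On the interface we have $\chi=1$, $\sigma=0$ and $\partial_x\sigma=\partial_xu$, so that $w=\phi-Y$ and $\partial_xw=-Y\partial_xu-\partial_xY$ there. Thus (3.1) becomes
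$$
\begin{gathered}
HY=2\,\partial_x\sigma\,\partial_xY+\big((\partial_x\sigma)^2-H\sigma\big)Y+e^{-\sigma}H(\chi\phi),\\
Y(0,t)=0,\qquad \partial_xY(r(t),t)=0.
\end{gathered}\tag{4.1}
$$
By (A) this problem has a solution with $Y$ and $\partial_xY$ Hölder continuous. Hence $w$ and $\partial_xw$ are continuous, and odd reflection shows that $w$ is smooth up to $x=0$.

For small $|y|$ and $t\ge a/2$, set $Z(y,t)=Y(r(t)-|y|,t)$. Because of the Neumann condition in (4.1), the reflection creates no singular term at $y=0$, and
$$\partial_tZ-\partial_y^2Z=\big(HY+r'\,\partial_xY\big)(r(t)-|y|,t).$$
By (4.1) the right hand side is continuous, and it is Hölder continuous in $y$ uniformly in $t$. Now (B) shows that $Z(0,t)=\phi(t)-w(r(t),t)$ is continuously differentiable on $(a/2,T]$. Since $\phi$ and $w$ vanish for $t\le a$, the proof is complete. ∎

## 5. Conclusion

We have shown that, for a bounded flux, every stationary $C^1$ interface that is positive for $t>0$ solves the one dimensional Stefan problem. The reason is that the variation of the residual can be prescribed on any interval $[a,T]$ by solving one linear Robin problem. When the residual does not vanish, the negative of the direction constructed in the proof is a descent direction for all small $a$. The result concerns the continuous functional, and it makes no claim about stationary points created by restricting $J$ to a finite dimensional space. The use of an antiderivative is specific to one space dimension.
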